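# Explicit error bounds for Markov chain Monte Carlo without interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Rudolf's explicit bounds for the mean square error of Markov chain Monte Carlo and of his rule for the burn-in. The hypotheses and rates are unchanged, and no constant is larger. The known proof rests on the Riesz–Thorin theorem. We replace it by one pointwise consequence of Jensen's inequality, applied forward in time to the integrand and backward in time to the initial density. The effect of the initial distribution is then bounded by a product of two geometric series.

## 1. Introduction and results

Let $\pi$ be a probability measure on a measurable space $(D,\mathfrak D)$. The task is to approximate
$$S(f)=\int_D f(x)\,\pi(\mathrm dx)$$
by means of a Markov chain $(X_j)_{j\ge0}$ whose transition kernel $K$ has stationary distribution $\pi$. The chain starts from a distribution $\nu\ll\pi$. One discards $n_0$ states and averages over the next $n$. The method and its error are
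$$S_{n,n_0}(f)=\frac1n\sum_{j=n_0}^{n_0+n-1}f(X_j),\qquad e_\nu(S_{n,n_0},f)=\big(\mathbf E_\nu|S_{n,n_0}(f)-S(f)|^2\big)^{1/2}.$$
For $\nu=\pi$ the error does not depend on $n_0$ and is written $e_\pi(S_n,f)$.

Norms and inner products refer to $\pi$, and $L_p^0=\{u\in L_p\mid S(u)=0\}$. Throughout,
$$g=f-S(f),\qquad h=\frac{d\nu}{d\pi}-1,\qquad Pu(x)=\int_D u(y)\,K(x,\mathrm dy),\qquad \beta=\|P\|_{L_2^0\to L_2^0}.$$
The kernel is *reversible* if $P$ is self-adjoint on $L_2$. In that case $\Lambda$ denotes the largest point of the spectrum of $P$ on $L_2^0$. We use the convention $0^0=1$.

Rudolf [Rud12] works with two convergence properties.

- The kernel is *$L_1$-exponentially convergent with $(\alpha,M)$*, where $\alpha\in[0,1)$, if $\|P^j-S\|_{L_1\to L_1}\le M\alpha^j$ for all $j\ge1$.
- The operator $P$ has an *$L_2$-spectral gap* if $\beta<1$.

His main result [Rud12, Theorem 3.45] has one part for each. We prove it in the following form.

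**Theorem 4.1.**

(i) *Let $K$ be reversible and $L_1$-exponentially convergent with $(\alpha,M)$, and let $h\in L_\infty$. Suppose that $M\|h\|_\infty\alpha^{n_0}\le1$, and that $n_0\ge1$ or $M\ge1$. Then $\beta\le\alpha$ and*
$$\sup_{\|f\|_2\le1}e_\nu(S_{n,n_0},f)^2\le\frac{2}{n(1-\beta)}+\frac{2}{n^2(1-\alpha)^2}.$$

(ii) *Let $\beta<1$, let $p\in(2,\infty]$ and $q=\max\{2,\frac p{p-2}\}$, and let $h\in L_q$. Suppose that $16q\,\|h\|_q\,\beta^{2n_0/q}\le1$. Then*
$$\sup_{\|f\|_p\le1}e_\nu(S_{n,n_0},f)^2\le\frac{2}{n(1-\beta)}+\frac{2}{n^2(1-\beta)^2}.$$

Part (ii) does not need reversibility. Its condition on the burn-in reads
$$n_0\ge\frac q2\cdot\frac{\log(16q\|h\|_q)}{\log(\beta^{-1})},$$
which is Rudolf's rule with $16$ in place of $32$. The proviso "$n_0\ge1$ or $M\ge1$" in (i) only concerns the numbering of the chain, see Remark 4.2.

We also prove the underlying bounds for an arbitrary burn-in, [Rud12, Theorems 3.34 and 3.41], including the leading term $\frac2{n(1-\Lambda)}$ for reversible kernels and the asymptotic statements. No result of [Rud12] is used. The complete proof of part (ii) consists of Lemma 2.1, the first assertion of Proposition 3.1, Proposition 3.2 and the substitution made in Theorem 3.4.

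## 2. Markov chains

Let $P^*$ be the adjoint of $P$ on $L_2$. For the stationary chain and $u\in L_2$,
$$\mathbf E_\pi[u(X_k)\mid X_0]=P^ku(X_0),\qquad \mathbf E_\pi[u(X_0)\mid X_k]=P^{*k}u(X_k).\tag{2.1}$$
The second identity holds because $\mathbf E_\pi[u(X_0)v(X_k)]=\langle u,P^kv\rangle=\langle P^{*k}u,v\rangle$ for all bounded $v$.

Let $Q$ stand for either $P$ or $P^*$. By (2.1), $Q^k$ is a conditional expectation, so it fixes constants, preserves means and obeys Jensen's inequality. An operator and its adjoint have the same norm, so $\|Q^ku\|_2\le\beta^k\|u\|_2$ for $u\in L_2^0$. The next lemma carries this decay over to $L_r$.

**Lemma 2.1.** *Let $r\in[2,\infty)$ and $u\in L_r^0$. Then*
$$\|Q^ku\|_r\le(2\beta^k)^{2/r}\|u\|_r,\qquad k\ge0.\tag{2.2}$$
*If $\beta<1$, then*
$$\sum_{k\ge m}\|Q^ku\|_r\le\frac{r\,\beta^{2m/r}}{1-\beta}\,\|u\|_r,\qquad m\ge0.\tag{2.3}$$

*Proof.* Assume $\|u\|_r=1$ and put $v=|u|^{r/2}$. Then $S(v)\le\|v\|_2=1$. We claim that $\pi$-almost everywhere
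$$|Q^ku|^{r/2}\le|Q^ku|+|Q^k(v-S(v))|.\tag{2.4}$$
Where $|Q^ku|\le1$, this holds because $r/2\ge1$. Elsewhere $S(v)\le|Q^ku|$, and (2.4) follows from Jensen's inequality
$$|Q^ku|^{r/2}\le Q^kv=S(v)+Q^k(v-S(v)).$$
Both $u$ and $v-S(v)$ lie in the unit ball of $L_2^0$. Taking $L_2$-norms in (2.4) therefore gives $\|Q^ku\|_r^{r/2}\le2\beta^k$, which is (2.2).

For (2.3), sum the geometric series and use $2^{2/r}\le2$ together with Bernoulli's inequality $1-\beta^{2/r}\ge\frac2r(1-\beta)$. ∎

The second lemma is needed only for $L_1$-exponentially convergent kernels.

**Lemma 2.2.** *Let $K$ be reversible and $L_1$-exponentially convergent with $(\alpha,M)$. Then*
$$\|P^ju\|_\infty\le M\alpha^j\|u\|_\infty,\qquad u\in L_\infty^0,\ j\ge1,\tag{2.5}$$
*and $\beta\le\alpha$.*

*Proof.* For bounded $v$ we have
$$|\langle P^ju,v\rangle|=|\langle u,(P^j-S)v\rangle|\le M\alpha^j\|u\|_\infty\|v\|_1,$$
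which gives (2.5). If in addition $\|u\|_2=1$, then $\|P^ju\|_2^2=\langle u,P^{2j}u\rangle\le\|P^{2j}u\|_2$. Hence, for $j=1,2,4,8,\dots$,
$$\|Pu\|_2^{\,j}\le\|P^ju\|_2\le M\alpha^j\|u\|_\infty.$$
Taking $j$th roots and letting $j\to\infty$ gives $\|Pu\|_2\le\alpha$. Since $L_\infty^0$ is dense in $L_2^0$, we get $\beta\le\alpha$. ∎

## 3. Error bounds

We begin with the standard estimate for the stationary chain. Recall that $\|g\|_2\le\|f\|_2$ and $\|g\|_p\le2\|f\|_p$.

**Proposition 3.1.** *Let $\beta<1$ and $f\in L_2$. Then*
$$e_\pi(S_n,f)^2\le\frac{2\|f\|_2^2}{n(1-\beta)}\qquad\text{and}\qquad\lim_{n\to\infty}n\,e_\pi(S_n,f)^2=\langle(I+P)(I-P)^{-1}g,g\rangle.$$
*If $K$ is reversible, the inequality holds with $\Lambda$ in place of $\beta$.*

*Proof.* Put $w_m(x)=1+2\sum_{l=1}^mx^l$. Expanding the square and using $\mathbf E_\pi[g(X_j)g(X_{j+l})]=\langle P^lg,g\rangle$ gives
$$n^2e_\pi(S_n,f)^2=\sum_{m=0}^{n-1}\langle w_m(P)g,g\rangle.\tag{3.1}$$
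On $L_2^0$ the operators $w_m(P)$ have norm at most $2/(1-\beta)$ and converge to $(I+P)(I-P)^{-1}$. This proves the first two assertions.

Let $K$ be reversible. For $x\in[-1,0]$ we have $w_m(x)=1+2x\frac{1-x^m}{1-x}\le1$, and for $x\in[0,1)$ we have $w_m(x)\le\frac2{1-x}$. Thus $w_m\le\frac2{1-\Lambda}$ on $[-1,\Lambda]$. By the spectral mapping theorem for polynomials, the spectrum of the self-adjoint operator $w_m(P)$ on $L_2^0$ is bounded above by $\frac2{1-\Lambda}$. So each term of (3.1) is at most $\frac{2}{1-\Lambda}\|g\|_2^2$. ∎

For a general initial distribution, the change in the error is bounded by a factor that depends on $h$ times a factor that depends on $g$.

**Proposition 3.2.** *Let $p\in[2,4]$ and $q\in[2,\infty]$ satisfy $\frac1q+\frac2p=1$. For $f\in L_p$ and $h\in L_q$,*
$$\big|e_\nu(S_{n,n_0},f)^2-e_\pi(S_n,f)^2\big|\le\frac{2\|g\|_p}{n^2}\Big(\sum_{j\ge n_0}\|P^{*j}h\|_q\Big)\Big(\sum_{l\ge0}\|P^lg\|_p\Big).$$

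*Proof.* The law of the chain started from $\nu$ has density $1+h(X_0)$ with respect to the law of the stationary chain. Therefore
$$n^2\big(e_\nu(S_{n,n_0},f)^2-e_\pi(S_n,f)^2\big)=\mathbf E_\pi\Big[h(X_0)\Big(\sum_{j=n_0}^{n_0+n-1}g(X_j)\Big)^2\Big].$$
Expanding the square produces terms $h(X_0)g(X_j)g(X_{j+l})$ with $j\ge n_0$ and $l\ge0$, each at most twice. They are integrable by Hölder's inequality. Given $X_j$, the past and the future are independent. Hence (2.1) and Hölder's inequality give
$$\big|\mathbf E_\pi[h(X_0)g(X_j)g(X_{j+l})]\big|=\Big|\int_D(P^{*j}h)\,g\,(P^lg)\,\mathrm d\pi\Big|\le\|P^{*j}h\|_q\,\|g\|_p\,\|P^lg\|_p.$$
Summing over $j$ and $l$ finishes the proof. ∎

Each convergence property now yields its error bound by substitution.

**Theorem 3.3.** *Let $K$ be reversible and $L_1$-exponentially convergent with $(\alpha,M)$. Let $f\in L_2$ and $h\in L_\infty$, and suppose that $n_0\ge1$ or $M\ge1$. Then*
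$$\big|e_\nu(S_{n,n_0},f)^2-e_\pi(S_n,f)^2\big|\le\frac{2M\|h\|_\infty\,\alpha^{n_0}}{n^2(1-\alpha)^2}\,\|f\|_2^2.$$

*Proof.* Use Proposition 3.2 with $p=2$ and $q=\infty$. The first sum is at most $M\|h\|_\infty\alpha^{n_0}/(1-\alpha)$ by (2.5), which also holds for $j=0$ when $M\ge1$. The second sum is at most $\|g\|_2/(1-\alpha)$ because $\beta\le\alpha$. ∎

**Theorem 3.4.** *Let $\beta<1$, $p\in(2,\infty]$ and $q=\max\{2,\frac p{p-2}\}$. For $f\in L_p$ and $h\in L_q$,*
$$\big|e_\nu(S_{n,n_0},f)^2-e_\pi(S_n,f)^2\big|\le\frac{32q\,\|h\|_q\,\beta^{2n_0/q}}{n^2(1-\beta)^2}\,\|f\|_p^2.$$

*Proof.* For $p\ge4$ we have $q=2$ and $\|f\|_4\le\|f\|_p$, so we may assume $p\le4$. Applying (2.3) to both sums in Proposition 3.2 gives the bound
$$\frac{2\|g\|_p}{n^2}\cdot\frac{q\,\beta^{2n_0/q}\|h\|_q}{1-\beta}\cdot\frac{p\,\|g\|_p}{1-\beta}.$$
It remains to note that $2p\|g\|_p^2\le32\|f\|_p^2$. ∎

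**Remark 3.5.** Both right-hand sides are $O(n^{-2})$. Hence $n\,e_\nu(S_{n,n_0},f)^2$ tends to the limit in Proposition 3.1. Together with that proposition, Theorems 3.3 and 3.4 thus give all assertions of [Rud12, Theorems 3.34 and 3.41]. The second of these has the constant $\frac{64p}{p-2}$, which is at least $32q$ for every $p$.

## 4. Burn-in

We now prove the theorem stated in the introduction.

*Proof of Theorem 4.1.* In case (i), Lemma 2.2 gives $\beta\le\alpha<1$. In both cases $\|f\|_2\le1$, so $e_\pi(S_n,f)^2\le\frac2{n(1-\beta)}$ by Proposition 3.1. In case (i), the condition on $n_0$ makes the bound of Theorem 3.3 at most $\frac2{n^2(1-\alpha)^2}$. In case (ii), it makes the bound of Theorem 3.4 at most $\frac2{n^2(1-\beta)^2}$. ∎

**Remark 4.2.** In [Rud12] the chain starts with $X_1\sim\nu$, and the estimator defined there is our $S_{n,n_0}$. The computation in [Rud12, Lemma 3.25], however, gives $X_j$ the distribution $\nu P^j$. The estimator analyzed there is therefore our $S_{n,n_0+1}$, for which the proviso in Theorems 3.3 and 4.1(i) always holds. Theorems 3.4 and 4.1(ii) cover both readings.

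For $S_{n,n_0}$ itself the proviso cannot be dropped. Take $D=\{0,1\}$, $\pi(\{0\})=\frac1{10}$, $P=S$, $\nu=\delta_0$ and $(\alpha,M)=(\frac14,\frac19)$, so that $M\|h\|_\infty=1$. For $f(0)=3$ and $f(1)=-\frac13$ we have $\|f\|_2=1$, but
$$e_\nu(S_{1,0},f)^2=9>\frac2{1-\alpha}+\frac2{(1-\alpha)^2}.$$

## 5. Examples

The following two examples concern $p=2$. Neither is used above.

### Finite state spaces

Let $D$ be finite and $\pi>0$, and let $K$ be reversible with $\beta<1$. Put $C=\|1/\pi\|_\infty^{1/2}\|h\|_2$. Since $\|u\|_\infty\le\|1/\pi\|_\infty^{1/2}\|u\|_2$, we have $\|P^jh\|_\infty\le C\beta^j$. Proposition 3.2 with $p=2$ yields
$$\big|e_\nu(S_{n,n_0},f)^2-e_\pi(S_n,f)^2\big|\le\frac{2C\beta^{n_0}}{n^2(1-\beta)^2}\|f\|_2^2.$$
For a normalized eigenfunction with eigenvalue $\Lambda$, the sum in (3.1) equals
$$\frac{n(1+\Lambda)}{1-\Lambda}-\frac{2\Lambda(1-\Lambda^n)}{(1-\Lambda)^2}\ge\frac{n(1+\Lambda)}{1-\Lambda}-\frac2{(1-\beta)^2}.$$
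Consequently, if $C\beta^{n_0}\le1$, then
$$\frac{1+\Lambda}{n(1-\Lambda)}-\frac4{n^2(1-\beta)^2}\le\sup_{\|f\|_2\le1}e_\nu(S_{n,n_0},f)^2\le\frac2{n(1-\Lambda)}+\frac2{n^2(1-\beta)^2}.$$
This recovers [Rud12, Theorems 2.20 and 2.25].

### Contracting normals

Let $\theta\in(0,1)$, $K(x,\cdot)=N(\theta x,1-\theta^2)$ and $\pi=N(0,1)$. This kernel is reversible. The Hermite polynomials form an orthogonal basis of eigenfunctions with eigenvalues $\theta^k$, so $\beta=\Lambda=\theta$.

Let $\nu$ be $\pi$ conditioned on $[a,\infty)$, and put $R=1/\pi([a,\infty))=\|\frac{d\nu}{d\pi}\|_\infty$. The density of $X_j$ with respect to $\pi$ is $R\,K^j(x,[a,\infty))$, which tends to $R$ as $x\to\infty$.

The functions $f_t=\pi([t,\infty))^{-1/2}\mathbf 1_{[t,\infty)}$ have $\|f_t\|_2=1$, and $S(f_t)\to0$ as $t\to\infty$. Since they are non-negative,
$$\mathbf E_\nu\big[S_{n,n_0}(f_t)^2\big]\ge\frac1{n^2}\sum_{j=n_0}^{n_0+n-1}\mathbf E_\nu\big[f_t(X_j)^2\big]\longrightarrow\frac Rn .$$
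It follows that
$$\sup_{\|f\|_2\le1}e_\nu(S_{n,n_0},f)^2\ge\frac Rn\qquad\text{for all }n\text{ and }n_0.$$
As $R$ can be arbitrarily large, Theorem 4.1(ii) fails for $p=2$, whatever the burn-in.

## 6. Notes and remarks

The error bounds and the burn-in rule are due to Rudolf. So is the idea of comparing $e_\nu^2$ with $e_\pi^2$ term by term, see [Rud09] and [Rud12, Proposition 3.29]. The identity behind Proposition 3.2 is his, with the operator $P^j$ moved onto the initial density. Proposition 3.1 is well known. The survey [NR13] refers to [Rud12] for the proof of the bounds, and we know of no other proof of them.

In [Rud12] the bound under a spectral gap uses the Riesz–Thorin theorem on both sides of $L_2$ (Proposition 3.17 there). The cases $p<4$ and $p\ge4$ lead to different double sums, which are derived and then estimated in Lemmas 3.39 and 3.40. The bound under $L_1$-exponential convergence uses interpolation once more, as well as the spectral radius formula, the spectral measure and a monotonicity lemma. Here only exponents $r\ge2$ occur, and for these (2.4) gives the same rate $\beta^{2k/r}$ as interpolation. The double sum factors, and one computation covers every $p>2$. Spectral theory enters only in the refinement from $\beta$ to $\Lambda$, which Theorem 4.1 does not need.

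The passage from $L_2$ to $L_r$ by interpolation goes back to Rosenblatt [Ros71, Chapter 7], see also [BB85]. Applying the spectral gap to a power $|u|^{r/2}$ is also a known device. Cattiaux, Guillin and Roberto [CGR10] and Heilman, Mossel and Oleszkiewicz [HMO14] use it for Markov semigroups. The closest argument to Lemma 2.1 is that of Conde-Alonso, Parcet and Ricard [CPR17, Lemma 2.3 and Theorem 2.1]. They combine the device with Jensen's inequality and a longer case analysis to show that a single step is a strict contraction on $L_r^0$. We have not found the pointwise inequality (2.4) in the literature. The proof of $\beta\le\alpha$ in Lemma 2.2 is a discrete form of a known log-convexity argument, see [RW01] and [CGR10, Lemma 1.2].

Novak and Rudolf [NR13, Section 4] asked whether a bound of Rudolf's form holds for $f\in L_2$ under a spectral gap alone. Hofstadler [Hof24, Corollary 3.3] proved a bound of order $1/n$ for such $f$ by a short change of measure. Its leading term carries the factor $\|\frac{d\nu}{d\pi}\|_\infty$, so it does not imply Theorem 4.1. The second example in Section 5 shows that no burn-in removes this factor. For the leading term $\frac2{n(1-\Lambda)}$, the answer to the question is therefore negative.

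## References

[BB85] R. C. Bradley and W. Bryc, *Multilinear forms and measures of dependence between random variables*, J. Multivariate Anal. 16 (1985), 335–367.

[CGR10] P. Cattiaux, A. Guillin and C. Roberto, *Poincaré inequality and the $L^p$ convergence of semi-groups*, arXiv:1003.0784.

[CPR17] J. M. Conde-Alonso, J. Parcet and É. Ricard, *On spectral gaps of Markov maps*, arXiv:1702.00043.

[HMO14] S. Heilman, E. Mossel and K. Oleszkiewicz, *Strong contraction and influences in tail spaces*, arXiv:1406.7855.

[Hof24] J. Hofstadler, *Optimal convergence rates of MCMC integration for functions with unbounded second moment*, arXiv:2403.16920.

[NR13] E. Novak and D. Rudolf, *Computation of expectations by Markov chain Monte Carlo methods*, arXiv:1311.1899.

[RW01] M. Röckner and F.-Y. Wang, *Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups*, J. Funct. Anal. 185 (2001), 564–603.

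[Ros71] M. Rosenblatt, *Markov Processes: Structure and Asymptotic Behavior*, Springer, 1971.

[Rud09] D. Rudolf, *Explicit error bounds for lazy reversible Markov chain Monte Carlo*, J. Complexity 25 (2009), 11–24.

[Rud12] D. Rudolf, *Explicit error bounds for Markov chain Monte Carlo*, Dissertationes Math. 485 (2012), 93 pp., arXiv:1108.3201.
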